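# Maximum Likelihood Trees for Homoplasy-Free Data under Symmetric Models: Easy for Two States, Hard for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a maximum likelihood (ML) evolutionary tree is NP-hard (Chor and Tuller, 2006; Roch, 2006). Both proofs inherit their hardness from maximum parsimony. They leave open what happens on homoplasy-free data, where parsimony is easy. We settle this for the symmetric $r$-state models with free edge lengths.

For two states, every perfect phylogeny is an ML tree, whatever the number of sequences and sites. No padding by constant sites is needed. For every fixed $r\ge3$, including the Jukes–Cantor model, finding an ML tree is NP-hard even when the data have a unique perfect phylogeny and it is given. For $r\ge4$ it is also NP-hard when all trees have the same parsimony score.

We also find a tractable region for every fixed $r$. Suppose that at most one sixth of the $k$ sites vary, and that some tree explains the data with $h$ changes beyond one per variable site. For fixed $\varepsilon>0$ and $h$ polylogarithmic in $k$, the maximum likelihood itself can be approximated within a factor $1-\varepsilon$ in quasi-polynomial time. The time is polynomial if $h$ is bounded and at most $k^{1-\delta}$ sites vary, for a fixed $\delta>0$.

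**Key words:** Maximum likelihood, perfect phylogeny, maximum parsimony, correlation inequalities, approximation schemes, intractability.

## 1 Background

An alignment is *homoplasy-free* if some tree explains it without any state arising twice at the same site. Such a tree, a *perfect phylogeny*, is optimal for maximum parsimony (MP), and for binary sequences it can be found in linear time [12]. For maximum likelihood (ML) [8], it is not even clear that this tree is the right answer. Likelihood sums over all histories, the sites share their edge lengths, and there can be several maxima on a single tree [17, 3]. Tuffley and Steel [18] showed that ML trees are MP trees once enough constant sites are appended, but their bound on this padding is exponential.

Chor and Tuller [5], and independently Roch [14], proved that ML is NP-hard. Both reductions produce data on which likelihood tracks parsimony, and on which MP is hard as well. So neither confirms the belief, recorded in [5], that ML is the harder problem.

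Chor and Tuller also asked for classes of inputs on which ML is tractable. The positive results known to us are of two kinds. The first assumes that the data are sampled from the model. With enough sites, and with bounded and discretized edge lengths, the ML tree can then be computed efficiently with high probability [15]. The second approximates the *negative logarithm* of the likelihood. This was done for special inputs in [4]. Recently, Foroughmand-Araabi and Goliaei [10] obtained the ratio $2\ln4+\varepsilon$ over all trees, and $1+\varepsilon$ on a fixed tree. They also ruled out a fully polynomial scheme on a fixed tree, unless RP = NP. A ratio for the logarithm allows an exponentially large error in the likelihood.

Our results need no sampling assumption, and concern the likelihood itself. They hold in the symmetric $r$-state model, for fixed $r$. This is Neyman's model for $r=2$ and the Jukes–Cantor model for $r=4$.

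First, for two states, **every perfect phylogeny is an ML tree** (Corollary 4.6). This follows from a domination theorem. Given any two-state model on any tree, and any other tree $T$, one choice of edge lengths on $T$ makes *every* pattern that is homoplasy-free on $T$ at least as probable as before. Edge lengths achieving $1-\varepsilon$ times the maximum likelihood of homoplasy-free binary data can be found in fully polynomial time.

Second, for any $r$, **ML can be approximated closely when few sites change twice and most sites are constant** (Theorem 5.6). Consider $n$ sequences with $k$ sites, of which $s\le k/6$ vary, and with parsimony score $s+h$. We find a tree and edge lengths with at least $1-\varepsilon$ times the maximum likelihood, in time

$$(nk/\varepsilon)^{O((H/\varepsilon)^4)},\qquad H=\frac{(h+1)\ln k}{\ln (k/s)}.$$

For fixed $\varepsilon$ and $h=k^{o(1)}$ this is subexponential. In contrast, Roch's hard instances can be taken to have $s,h\le k^\delta$ for any fixed $\delta>0$.

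Third, for $r\ge3$, **ML is NP-hard on homoplasy-free data** (Theorem 6.4). For DNA it is NP-hard even when no site is parsimony-informative. In this sense ML is strictly harder than MP, unless P = NP.

## 2 Overview of the Proofs

For two states, we measure the probability of each pattern relative to that of a constant pattern. Given a competing model, a fixed point argument supplies lengths on $T$ whose ratios on the splits of $T$ are at least the competitor's. It remains to compare the probabilities of the constant pattern. If $T$ is binary and the ratios are equal, Griffiths' correlation inequalities do this. The difficulty is that some lengths may be forced to zero, and then the ratios overshoot. We contract these edges, and show that the resulting vertices of high degree can be resolved in another way, without overshoot. This is Lemma 4.4, the central step.

For the approximation scheme, fix an MP tree $T$, and call an edge of an ML tree *foreign* if its split is not in $T$. We show that the foreign edges have total length $O(H/k)$, since otherwise it would pay to contract them and lengthen the edges of $T$. Random sampling then leaves only a few foreign edges, at a small loss. Dynamic programming searches all trees with few foreign edges.

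For hardness with four states, we take the edge strings used in [6, 5], and replace the three 1s in each column by three different letters. Parsimony can no longer tell trees apart. Likelihood still can, because a site has more shortest histories when its three special leaves form a clade. The sites that benefit form an independent set of the graph. Three states need an additional gadget and, as in [5], a gap problem.

## 3 Model, Definitions and Notations

Fix $r\ge2$ and put $\lambda=r-1$. Implied constants may depend on $r$. An alignment $S$ consists of $n\ge4$ sequences of length $k$ over $\{0,\dots,r-1\}$. A *pattern* is a map $\chi$ from $[n]$ to the states, and $\mathbf 0$ is the all-zero pattern. The *sites* of $S$ are its $k$ columns. Let $s\ge1$ be the number of variable (non-constant) sites.

Trees are unrooted, have leaf set $[n]$, and have no vertices of degree two. Each edge splits the leaves into two *clades*. A *cherry* is a clade of size two. Two clades of a tree are disjoint, are nested, or cover $[n]$. If all splits of $T'$ are splits of $T$, then $T'$ is obtained from $T$ by contracting internal edges [16]. A *labelling* gives a state to every vertex. It *changes* on an edge if the two endpoints differ.

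**Definition 3.1** *(Parsimony).* The score $pars(\chi,T)$ is the least number of changes in a labelling of $T$ extending $\chi$. The tree $T$ is a *perfect phylogeny* if the score of each site is one less than its number of distinct states. A pattern is *simple* on $T$ if its score is at most 1, and *exceptional* otherwise. The *surplus* of $T$ is

$$h(T)=\sum_{\text{sites }\chi}pars(\chi,T)-s .$$

There are at most $h(T)$ exceptional sites, and their scores sum to at most $2h(T)$. For $r=2$, perfect phylogenies are exactly the trees of surplus zero. For $r\ge3$ they may have a large surplus.

**Definition 3.2** *(Likelihood).* A *model* $M$ on $T$ assigns to each edge a probability $p_e\in[0,\lambda/r]$. The state at an arbitrary root is uniform. Across $e$ it changes with probability $p_e$, to a uniformly chosen other state. We call $z_e=p_e/(1-p_e)$ the *length* of $e$, and $x_e=z_e/\lambda\in[0,1]$ its *weight*. The weight of a labelling is the product of the $x_e$ over the edges where it changes. Let $Z_M(\chi)$ be the total weight of the labellings extending $\chi$. Then

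$$\Pr\nolimits_M(\chi)=\frac{Z_M(\chi)}{rC_M},\qquad C_M=\prod_e(1+z_e).$$

The likelihood is $L(M)=\prod_{\text{sites}}\Pr_M(\chi)$. Its maximum over models on $T$ is $L(T)$, and $L^*=\max_TL(T)$. A model or tree attaining $L^*$ is an *ML model* or an *ML tree*.

We use four elementary facts. Let $X=\sum_ez_e$.

- **(F1)** $Z(\chi)$ is a polynomial in the weights with nonnegative coefficients, and $Z(\mathbf 0)\ge1$.
- **(F2)** Fix the state of leaf 1. The labellings that change exactly on an edge set $J$ have total weight $\prod_{e\in J}z_e$. So those with at least $j$ changes have total weight at most $X^j\mathrm e^X$.
- **(F3)** Internal edges of length zero may be contracted or inserted, so $L^*$ is attained on a binary tree. If a construction creates unlabelled leaves or vertices of degree two, they can be removed without changing the distribution at the leaves, as in [5].
- **(F4)** The probability of a constant pattern is non-increasing in each length. Indeed, one can generate a pattern by cutting each edge with probability $rp_e/\lambda$ and giving the components independent uniform states. Additional cuts can only make agreement less likely.

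**Lemma 3.3** *For every model $P$ on $T$,*

$$L(T)\ \ge\ (\mathrm e^\lambda k)^{-2h(T)}\prod_{\text{simple sites}}\Pr\nolimits_P(\chi)\prod_{\text{exceptional sites}}\Pr\nolimits_P(\mathbf 0).$$

**Proof.** Fix a most parsimonious labelling $\sigma_\chi$ for each exceptional site. Together they change on at most $2h(T)$ edges. Raise $x_e$ to $\max(x_e,1/k)$ on these edges. No $Z(\chi)$ decreases, and $C^k$ grows by a factor of at most $\mathrm e^{2\lambda h(T)}$.

Adding $\sigma_\chi$ modulo $r$ maps the extensions of $\mathbf 0$ injectively to extensions of $\chi$. Since all weights are at most 1, it multiplies the weight of a labelling by at least $k^{-pars(\chi,T)}$. Hence $Z(\chi)\ge k^{-pars(\chi,T)}Z(\mathbf 0)$ in the new model. ■

## 4 Maximum Likelihood Trees for Two States

In this section $r=2$. The proof merges leaves, which creates cycles, so we begin with a larger class of models.

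### 4.1 General Properties of Ferromagnets

**Definition 4.1** A *ferromagnet* $Q$ is a finite multigraph with weights $x_e\in[0,1]$ and distinguished vertices $1,\dots,d$, called terminals. A 0/1 labelling has probability proportional to its weight. For $A\subseteq[d]$, let $\Pr_Q(A)$ be the probability that $A$ is exactly the set of terminals labelled 1. Define the *ratios* $f$ and the number $N(Q)$ by

$$f(A)=\frac{\Pr_Q(A)}{\Pr_Q(\emptyset)},\qquad N(Q)=\frac1{2\Pr_Q(\emptyset)}=\frac12\sum_Af(A).$$

Thus $f(A)=f(A^c)$, and $1/N(Q)$ is the probability that all terminals agree. A model on a tree is a ferromagnet whose terminals are the leaves.

Given a partition of the terminals, we can *merge* each block into one terminal. The result is a ferromagnet, and its ratios are the values of $f$ on unions of blocks. We write $Q/A$ when only $A$ is merged.

Encode the states as $\sigma_v=\pm1$, and put $\sigma_A=\prod_{v\in A}\sigma_v$. Griffiths' inequalities [11, 13] state that in every ferromagnet

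$$\mathbb E\,\sigma_A\ge0,\qquad \mathbb E\,\sigma_A\sigma_B\ge\mathbb E\,\sigma_A\ \mathbb E\,\sigma_B .$$

(Zero weights are covered by continuity.) The indicator that a nonempty set $A$ is constant equals $2^{1-|A|}\sum\sigma_{A'}$, summed over the even subsets $A'$ of $A$. Therefore

$$\Pr(A\text{ constant},\ B\text{ constant})\ge\Pr(A\text{ constant})\Pr(B\text{ constant}).\tag{1}$$

We abbreviate $U\cup\{i\}$ to $Ui$, $\{i,j\}$ to $ij$, and so on.

**Lemma 4.2** *The ratios of a ferromagnet have the following properties.*

*(a) $f(A)\le1$.*

*(b) If $A,B,D$ partition the terminals into nonempty blocks, then $f(A)f(B)\le f(D)$ and $f(A)+f(B)\le1+f(D)$.*

*(c) If $i\ne j$ and $U$ is a nonempty proper subset of $[d]\setminus\{i,j\}$, then*

$$(1+f(ij))\,(f(Ui)+f(Uj))\ \ge\ (f(i)+f(j))\,(f(U)+f(Uij)).$$

**Proof.** (a) We may assume that $A$ and $A^c$ are nonempty. Merge each of them, and apply the first Griffiths inequality.

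For the other parts, recall that two events are nonnegatively correlated exactly when $\Pr(\text{both})\Pr(\text{neither})\ge\Pr(\text{only the first})\Pr(\text{only the second})$.

(b) Merge the three blocks. Apply (1) to the events "$A$ agrees with $D$" and "$B$ agrees with $D$". This gives the first inequality. The second follows from it and from $(1-f(A))(1-f(B))\ge0$.

(c) Merge $U$, and merge $V=[d]\setminus Uij$. Apply (1) to the events "$i$ agrees with $j$" and "$U$ agrees with $V$". ■

For an edge $e$ of a tree on the terminals, $f_e$ denotes the value of $f$ on either clade of $e$.

In a model on a tree, consider a branch hanging from a vertex $v$. Once its leaves are merged, the branch is a two-terminal ferromagnet between $v$ and the merged leaf. Up to a constant factor it acts as a single edge. By (a), the *effective weight* of this edge lies in $[0,1]$.

**Lemma 4.3** *Let $Q$ be a ferromagnet with ratios $f$. Let $P$ be a model with ratios $g$, on a binary tree $T$ with the same $d\ge3$ terminals. If $g_e\le f_e$ for every edge of $T$, then $N(P)\le N(Q)$.*

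**Proof.** For a nonnegative vector $\varphi$ indexed by the edges, put

$$\Phi_T(\varphi)=\frac{\prod_{v\text{ internal}}\bigl(1+\sum_{e\ni v}\varphi_e\bigr)}{\prod_{e\text{ internal}}(1+\varphi_e)} .$$

We show by induction on $d$ that $N(Q)\ge\Phi_T(f)$ and $N(P)=\Phi_T(g)$. For $d=3$ both are equalities by definition. Otherwise take an internal edge $e$, with clades $A,B$. Dividing (1) by the square of the probability that all terminals agree gives

$$(1+f_e)\,N(Q)\ \ge\ N(Q/A)\,N(Q/B).$$

For $P$ the corresponding relation is an equality, because the two events depend on changes on disjoint sets of edges. Moreover, $P/A$ acts as a model on the tree $T/A$ in which the clade $A$ is replaced by a leaf, and likewise for $B$. Since $(1+\varphi_e)\Phi_T=\Phi_{T/A}\Phi_{T/B}$, the induction is complete.

Now consider the convex set of nonnegative $\varphi$ that satisfy $\varphi_{e'}+\varphi_{e''}\le1+\varphi_e$ whenever $e,e',e''$ meet at a vertex. It contains $f$ and $g$, by Lemma 4.2(b). On this set, for an internal edge $e=uv$,

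$$\frac{\partial\ln\Phi_T}{\partial\varphi_e}=\frac1{1+\sum_{e'\ni u}\varphi_{e'}}+\frac1{1+\sum_{e'\ni v}\varphi_{e'}}-\frac1{1+\varphi_e}\ \ge\ 0,$$

as each of the first two denominators is at most $2(1+\varphi_e)$. For a pendant edge the derivative is positive. Hence $\Phi_T(g)\le\Phi_T(f)$. ■

### 4.2 Resolving a Star

**Lemma 4.4** *Let $g$ be the ratios of a model on a star with $d\ge4$ leaves, and let $f$ be those of a ferromagnet with the same terminals. If $g(i)\le f(i)$ for every $i$, then $g(A)\le f(A)$ for some $A$ with $2\le|A|\le d-2$.*

**Proof.** Let $y_1,\dots,y_d\in[0,1]$ be the weights of the star, and put $y^A=\prod_{i\in A}y_i$. Then $g(A)=(y^A+y^{A^c})/(1+y^{[d]})$. For $i<j$, a set $U\subseteq[d]\setminus\{i,j\}$ and a set function $\varphi$, define

$$E_{ij,U}(\varphi)=(1+y_iy_j)\bigl(\varphi(Ui)+\varphi(Uj)\bigr)-(y_i+y_j)\bigl(\varphi(U)+\varphi(Uij)\bigr).$$

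Substitution shows that $E_{ij,U}(g)=0$.

Suppose that $f(A)<g(A)$ whenever $2\le|A|\le d-2$. Let $\varphi=\min(f,g)$. It equals $f$ on these sets, and $g$ on all the others. If $U$ is a nonempty proper subset of $[d]\setminus\{i,j\}$, Lemma 4.2(c) gives

$$\varphi(Ui)+\varphi(Uj)\ge\frac{f(i)+f(j)}{1+f(ij)}\bigl(f(U)+f(Uij)\bigr)\ge\frac{g(i)+g(j)}{1+g(ij)}\bigl(\varphi(U)+\varphi(Uij)\bigr).$$

The last fraction is $(y_i+y_j)/(1+y_iy_j)$, because $E_{ij,\emptyset}(g)=0$. So $E_{ij,U}(\varphi)\ge0$. For the two remaining choices of $U$,

$$E_{ij,U}(\varphi)=(y_i+y_j)(g(ij)-f(ij))\ge0 .$$

This is positive for some pair, since $g(ij)>0$ forces some weight to be positive.

Put $\psi=g-\varphi$. By linearity,

$$\sum_{i<j}\ \sum_U\ |U|!\,(d-2-|U|)!\ E_{ij,U}(\psi)\ <\ 0.\tag{2}$$

The function $\psi$ is nonnegative, and $\psi(A)=0$ unless $2\le|A|\le d-2$. Fix such a set $A$, and put

$$a=|A|,\qquad b=d-a,\qquad \alpha=\sum_{i\in A}y_i,\qquad \beta=\sum_{i\notin A}y_i .$$

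We collect the coefficient of $\psi(A)$ in (2).

- Pairs with exactly one element in $A$ contribute $(a-1)!\,(b-1)!\,(ab+\alpha\beta)$.
- Pairs outside $A$ contribute $-a!\,(b-2)!\,(b-1)\beta$.
- Pairs inside $A$ contribute $-(a-2)!\,b!\,(a-1)\alpha$.

The total is

$$(a-1)!\,(b-1)!\,(a-\alpha)(b-\beta)\ \ge\ 0 .$$

So the left side of (2) is nonnegative, a contradiction. ■

### 4.3 The Domination Theorem

**Theorem 4.5** *Let $T$ be any tree and $Q$ any ferromagnet with terminals $[n]$. There is a two-state model $P$ on $T$ such that $\Pr_P(\chi)\ge\Pr_Q(\chi)$ for every pattern $\chi$ that is simple on $T$.*

**Proof.** Let $f$ be the ratios of $Q$, and $g$ those of the model on $T$ with weights $x$. By (F1), $g$ is continuous in $x$. Consider the map of the cube $[0,1]^{E(T)}$ that replaces each $x_e$ by $x_e+f_e-g_e$, truncated to $[0,1]$. By Brouwer's theorem it has a fixed point. Let $P$ be the corresponding model.

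If $x_e=0$, then $g_e\ge f_e$. If $0<x_e<1$, then $g_e=f_e$. If $x_e=1$, then $f_e\ge g_e=1$, so equality holds again by Lemma 4.2(a). In summary,

$$g_e\ge f_e\ \text{ for every edge of }T,\quad\text{with equality if }x_e>0.\tag{3}$$

Since $\Pr_P(A)=g(A)/(2N(P))$ and $\Pr_Q(A)=f(A)/(2N(Q))$, it suffices to prove $N(P)\le N(Q)$. We do so by redrawing $P$ on a binary tree to which Lemma 4.3 applies.

Contract all internal edges of weight zero. We claim that $g_e\le f_e$ on every remaining edge. By (3), we need only consider a leaf $i$ whose edge has weight zero. Let $B_1,\dots,B_t$ be the leaf sets of the other branches at its neighbour, with effective weights $y_1,\dots,y_t$. The formula for a star gives $g(B_j)=y_j$ and $g(i)=\prod_jy_j$. If some $B_j$ is a single leaf on an edge of weight zero, then $g(i)=0$. Otherwise, (3) and repeated use of Lemma 4.2(b) give

$$g(i)=\prod_jf(B_j)\le f\Bigl(\bigcup_jB_j\Bigr)=f(i).$$

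This proves the claim.

Now let $v$ be a vertex of degree at least four. Merge the leaf set of each branch at $v$, both in $P$ and in $Q$. Then $P$ acts as a star, and Lemma 4.4 applies. It gives a union $A$ of at least two branches, omitting at least two, with $g(A)\le f(A)$. Split $v$ by a new edge of weight zero with clade $A$. The distribution of $P$ is unchanged, and $g_e\le f_e$ still holds on every edge.

Repeat this step until the tree is binary. Lemma 4.3 then gives $N(P)\le N(Q)$. ■

**Corollary 4.6** *For $r=2$, every perfect phylogeny is an ML tree. More generally, $L(T)\ge(\mathrm ek)^{-2h(T)}L^*$ for every binary-state alignment and every tree $T$.*

**Proof.** Apply Theorem 4.5 to an ML model $Q$. For an exceptional site, Lemma 4.2(a) gives $\Pr_Q(\chi)\le\Pr_Q(\mathbf 0)\le\Pr_P(\mathbf 0)$. Now use Lemma 3.3. ■

Other trees may tie with a perfect phylogeny, since edges of length zero can be rearranged freely.

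## 5 Approximating Maximum Likelihood on Nearly Perfect Data

We return to arbitrary fixed $r$. Let $T$ be a binary tree of surplus $h$. An edge of a model is *foreign* if its split is not a split of $T$.

### 5.1 From ML Trees to Trees with Few Foreign Edges

Throughout this subsection $s\le k/6$. If $h=0$, put $w=s/k$. If $h\ge1$, we also assume that $k\ge\max(k_0,h^3)$, where $k_0$ is a sufficiently large constant, and put $w=\max(s/k,k^{-1/4})$. In both cases $w\le1/6$.

Let $Q$ be an ML model on a binary tree. Let $X$ be its total length, and $Y$ the total length of its foreign edges.

**Lemma 5.1** *$X\le3w\le1/2$.*

**Proof.** Group the simple patterns into classes: the constant patterns, and for each edge $e$ of $T$, the $r\lambda$ two-state patterns with the split of $e$. In any model, patterns of the same class are equally likely.

Let $k'\ge k-h$ be the number of simple sites. Let $a_e$ be the fraction of them in the class of $e$, and put $a=\sum_ea_e\le w$. Let $\pi$ be the distribution that spreads the frequency of each class uniformly over that class.

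On $T$, take the lengths $z_e=a_e/(1-a)$. Their sum is $y=a/(1-a)\le1.2w$, so $C\le\mathrm e^y$. Counting only labellings with at most one change, each simple pattern has probability at least

$$(1+y)\mathrm e^{-y}\pi(\chi)\ \ge\ \mathrm e^{-y^2/2}\pi(\chi).$$

By Lemma 3.3,

$$\prod_{\text{simple sites}}\Pr\nolimits_Q(\chi)\ \ge\ L^*\ \ge\ \mathrm e^{-k'y^2/2-O(h\ln k)}\prod_{\text{simple sites}}\pi(\chi).$$

That is, the relative entropy of $\pi$ with respect to $\Pr_Q$ is at most $y^2/2+O(h\ln k/k)$. By Pinsker's inequality,

$$\Pr\nolimits_Q(\text{variable pattern})\ \le\ a+y/2+O\bigl(\sqrt{h\ln k/k}\bigr)\ \le\ 1.7w .$$

Suppose that $X>3w$, and shrink the lengths until their sum is $3w$. By (F4), the last bound still holds. But the probability of exactly one change, which gives a variable pattern, is now at least $3w\,\mathrm e^{-1/2}>1.8w$. ■

Let $Z^t(\chi)$ be the value of $Z_Q(\chi)$ when every foreign weight is multiplied by $t$. Put $G(t)=\prod_{\text{sites}}Z^t(\chi)$. This polynomial has nonnegative coefficients. Normalized by $G(1)$, they form a probability distribution on degrees, with mean $D=G'(1)/G(1)$.

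By Lemma 5.1, no length of $Q$ is at its upper limit. So the derivative of $\ln L$ with respect to each positive length vanishes, and therefore

$$D=\sum_{e\text{ foreign}}\frac{kz_e}{1+z_e},\qquad \tfrac23kY\le D\le kY.\tag{4}$$

**Lemma 5.2** *$kY=O\bigl(h\ln k/\ln(k/s)\bigr)$. In particular, $Y=0$ if $h=0$.*

**Proof.** Put $t=\frac34(3w)^{-1/2}$. Then $t\ge1.06$, $tX\le0.54$ and $t^2X\le9/16$.

Multiply the foreign weights by $t$, and fix the state of leaf 1. Let $\Delta_e$ be the total weight of the labellings that change on some foreign edge and give a pattern in the class of $e$. Define $\Delta_0$ in the same way for the constant class, and put $\Delta=\Delta_0+\sum_e\Delta_e$. A single change on a foreign edge gives an exceptional pattern, so all these labellings have at least two changes. By (F2),

$$\Delta\ \le\ tY(\mathrm e^{tX}-1)\ \le\ 1.4\,t^2XY\ \le\ 0.8Y\ \le\ \ln(1+Y).$$

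Define a model $P$ on $T$ as follows. Give each edge $e$ its length in $Q$, or zero if its split is absent from $Q$, and then add $\Delta_e$. The resulting lengths are less than 1, so they are admissible. Moreover,

$$C_P\ \le\ C_Q\,\mathrm e^{\Delta-\Delta_0}/(1+Y)\ \le\ C_Q\,\mathrm e^{-\Delta_0}.$$

The class of $e$ has $\lambda$ patterns with the given state at leaf 1. For $\chi$ in this class, $Z_P(\chi)$ contains the monomial $x_e$. Hence $Z_P(\chi)\ge Z^0(\chi)+\Delta_e/\lambda=Z^t(\chi)$. For the constant class, $Z^0(\mathbf 0)\ge1$ gives $Z_P(\mathbf 0)\ge Z^0(\mathbf 0)\ge\mathrm e^{-\Delta_0}Z^t(\mathbf 0)$. Thus

$$\Pr\nolimits_P(\chi)\ge\frac{Z^t(\chi)}{rC_Q}\qquad\text{for every simple pattern }\chi .$$

An exceptional pattern has $Z^t(\chi)\le\mathrm e^{tX}-1<1\le Z^t(\mathbf 0)$. So Lemma 3.3 gives

$$\frac{G(1)}{(rC_Q)^k}=L^*\ \ge\ (\mathrm e^\lambda k)^{-2h}\,\frac{G(t)}{(rC_Q)^k}.$$

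By Jensen's inequality, $G(t)\ge t^DG(1)$. Therefore $D\ln t\le2h(\lambda+\ln k)$. Finally, $\ln t=\Omega(\ln(1/w))$ and $\ln(1/w)\ge\frac14\ln(k/s)$. The lemma follows from (4). ■

**Corollary 5.3** *For any $r$, if $s\le k/6$ and $T$ is a binary tree of surplus zero, then $T$ is an ML tree. Every edge of positive length in any ML model has its split in $T$.*

The next step uses multinomial sampling, a device familiar from polynomial optimization over the simplex [7].

**Lemma 5.4** *Let $0<\varepsilon<1$ and $K\ge\max(1,kY)$, and suppose that $k\ge K^2/\varepsilon$. Some model with at most $q=\lceil K^2/\varepsilon^3\rceil$ foreign edges has likelihood at least $(1-3\varepsilon)L^*$.*

**Proof.** We may assume that $Y>0$. Draw $q$ foreign edges independently, with probabilities $z_e/Y$. If a foreign edge $e$ is drawn $c_e$ times, give it the length $z'_e=Yc_e/q$. Contract those that are never drawn.

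View $\prod_{\text{sites}}Z(\chi)$ as a polynomial in the foreign lengths. For a monomial $\prod z_e^{j_e}$ of degree $j\le K/\varepsilon$, the factorial moments of the multinomial distribution give

$$\mathbb E\prod(z'_e)^{j_e}\ \ge\ \frac{q(q-1)\cdots(q-j+1)}{q^j}\prod z_e^{j_e}\ \ge\ (1-\varepsilon)\prod z_e^{j_e}.$$

By (4) and Markov's inequality, such monomials account for at least $(1-\varepsilon)G(1)$. So for some outcome, the polynomial has value at least $(1-\varepsilon)^2G(1)$.

The total foreign length is still $Y$. Hence $C^k$ grows by a factor of at most $(\mathrm e^Y/(1+Y))^k\le\mathrm e^{kY^2/2}\le\mathrm e^{\varepsilon/2}$. ■

### 5.2 The Algorithm

The following lemma needs no assumption on $s$ or $k$.

**Lemma 5.5** *Given a binary tree $T$ of surplus $h$, an integer $0\le q\le n$ and $0<\varepsilon<1$, one can find in time $(nk/\varepsilon)^{O((q+1)(h+1))}$ a model whose likelihood is at least $1-\varepsilon$ times that of every model with at most $q$ foreign edges. For $q=0$ it is a model on $T$.*

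**Proof.** *Search space.* An *assembly* assigns to each vertex $v$ of $T$ a weighted tree $R_v$ with at most $q$ edges. For a leaf, $R_v$ is the leaf itself. Each edge $uv$ of $T$ is declared real or virtual. A real edge has a weight, and joins a chosen vertex of $R_u$ to a chosen vertex of $R_v$. A virtual edge must be internal and have $R_u=R_v$, and it identifies these two trees.

The result is a tree with at most $2n^2$ edges, which defines a model by (F3). Every model with at most $q$ foreign edges arises in this way. Indeed, contracting its foreign edges gives $T$ with some internal edges contracted. Declare those edges virtual, and let $R_v$ be the part of the model that contracts to the image of $v$.

We allow only weights that are positive multiples of $\eta=1/\lceil ckn^2/\varepsilon\rceil$, for a large constant $c$. Rounding weights up to this grid decreases no $Z(\chi)$, and multiplies $C^k$ by at most $(1+\lambda\eta)^{2n^2k}$.

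*Messages.* Fix a pattern $\chi$ and an edge $uv$ with $v$ internal. The part of the assembly on $u$'s side, outside $R_v$, consists of subtrees hanging from vertices of $R_v$. Given a labelling $\sigma$ of $R_v$, its total weight therefore has the form $\prod_{a\in R_v}\mu_{u\to v}(a,\sigma(a))$.

If $uv$ is virtual, the array $\mu_{u\to v}$ is the entrywise product of the two other arrays entering $u$. If $uv$ is real, all its rows are 1 except the row of the chosen endpoint. That row is computed by pruning [8], from $R_u$, the edge weight, and the two other arrays entering $u$ (or from $\chi(u)$, if $u$ is a leaf). At any internal vertex $v$, the tree $R_v$ and the three entering arrays determine $Z(\chi)$.

We keep arrays only for the $r$ constant patterns and the exceptional sites. This suffices. A simple variable site is constant on each branch at an internal endpoint of its edge, so it can be evaluated there from the arrays of constant patterns.

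At each real edge, round the new row down to integer powers of $1+\eta$. This changes each $Z(\chi)$ by a factor of at most $(1+\eta)^{2n}$. For large $c$, the two roundings together preserve at least a fraction $1-\varepsilon$ of the likelihood. All entries lie between $\eta^{O(n^2)}$ and $r^{O(n^2)}$, so each has $(nk/\varepsilon)^{O(1)}$ possible values.

*Dynamic programming.* The state of an internal vertex $v$ consists of $R_v$, the descriptions of its three edges, and the rounded entering arrays. There are $(nk/\varepsilon)^{O((q+1)(h+1))}$ states. Consistency is a condition on single states and on adjacent pairs.

The rounded likelihood is also a product of factors of these two kinds. Each site is evaluated at one vertex. In $C$, we count the edges of $R_v$ at every vertex $v$, and divide them out once for every virtual edge. Dynamic programming on $T$ maximizes this product. ■

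**Theorem 5.6** *Fix $r$, and let $0<\varepsilon<1$. A model with likelihood at least $(1-\varepsilon)L^*$ can be found deterministically:*

1. *in time polynomial in $n$, $k$ and $1/\varepsilon$, if $r=2$ and $S$ has a perfect phylogeny;*
2. *in time $(nk/\varepsilon)^{O((H/\varepsilon)^4)}$, if $s\le k/6$. Here $h=\min_Th(T)$ and $H=(h+1)\ln k/\ln(k/s)$.*

**Proof.** For part 1, find a perfect phylogeny [12] and refine it to a binary tree. Apply Corollary 4.6, and Lemma 5.5 with $q=0$.

For part 2, delete duplicate sequences as long as more than four sequences remain. As in [5], this preserves $L^*$: deleting a leaf cannot lower the likelihood, and a duplicate can be reattached at distance zero. It also preserves $s$ and $h$. A labelled tree with $s+h$ changes carries at most $s+h+1$ distinct sequences, so now $n\le k+h+4$.

For fixed $r$, the algorithm of Fernández-Baca and Lagergren [9] finds an MP tree in time $(nk)^{O(j+1)}2^{O(j^2)}$ if its score is at most $j$ above that required of a perfect phylogeny. Here $j\le h$. Let $T$ be a binary refinement of this tree.

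Take $K=O(H)$ large enough to be at least 1 and to bound $kY$ in Lemma 5.2. If $k\ge\max(k_0,h^3,K^2/\varepsilon)$, Lemma 5.4 gives a model with $O((H/\varepsilon)^3)$ foreign edges and likelihood at least $(1-3\varepsilon)L^*$. Otherwise $n=O((H/\varepsilon)^3)$, and an ML model itself has that few edges. Apply Lemma 5.5, and replace $\varepsilon$ by $\varepsilon/4$. ■

## 6 NP-Hardness on Homoplasy-Free Data

Let $\Gamma$ be a simple 3-regular graph with $\nu$ vertices and independence number $\alpha(\Gamma)$. For some constant $\delta_0>0$, it is NP-hard, given $\Gamma$ and an integer $a_0$, to distinguish $\alpha(\Gamma)\ge a_0$ from $\alpha(\Gamma)\le a_0-\delta_0\nu$ [1, 2]. We assume throughout that $\nu$ is large.

### 6.1 The Effect of Padding

Both of our reductions have the following form, for an integer $m\ge1$. There are at most $5\nu$ sequences. There are $O(m\nu)$ variable sites, each with at most three nonzero entries. All-zero sites are added so that $\nu^{20}\le k/m\le\nu^{O(1)}$. Put

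$$u=\frac m{\lambda k},\qquad \xi_e=\frac{x_e}u,\qquad|\xi|=\sum_e\xi_e,\qquad \ell=\ln L+k\ln r .$$

Write $u^jZ_j(\chi;\xi)$ for the part of $Z(\chi)$ due to labellings with exactly $j$ changes. Let $\xi^+$ be obtained by adding $\nu^{-2}$ on each pendant edge, so that $|\xi^+|=|\xi|+o(1)$. Call a model *good* if its tree is binary and its likelihood is at least $L^*/2$. The following estimates are in the style of [18, 14], but retain the leading coefficients.

**Lemma 6.1** *Every good model has $|\xi|\le\nu^3$. Every model with $|\xi|\le\nu^3$, on a tree $T$, satisfies:*

*(a) $\ell=\sum_{\text{variable sites}}\ln Z(\chi)-m|\xi|+o(m)$.*

*(b) $Z(\chi)\le2(\lambda u\nu^3)^{pars(\chi,T)}$.*

*(c) If $\chi$ has $j\in\{2,3\}$ nonzero entries, all different, then $u^jZ_j(\chi;\xi)\le Z(\chi)\le u^jZ_j(\chi;\xi^+)$.*

**Proof.** The star with $\xi_e=1$ has $\ell\ge-O(m\nu\ln\nu)$. In any model, each site contributes $\ln(r\Pr(\chi))\le0$ to $\ell$. By (F4), each constant site contributes at most $\ln(1-p_e)\le-p_e$, for any edge $e$. So a good model has $(k-s)p_e=O(m\nu\ln\nu)$. Hence $\xi_e=O(\nu\ln\nu)$ and $|\xi|\le\nu^3$.

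If $|\xi|\le\nu^3$, then $X\le\lambda u\nu^3\le\nu^{-17}$ and $kX^2=o(m)$. By (F2), $\ln Z(\mathbf 0)=O(X^2)$. Also $k\ln C=kX-O(kX^2)$ and $kX=m|\xi|$. This gives (a), and (b) is immediate from (F2).

In (c), at least $j$ changes are needed. Labellings with more changes weigh at most $X^{j+1}\mathrm e^X=u^j\,O(\nu^{-8})$. The polynomial $Z_j$ contains the product of the $j$ relevant pendant variables. So passing to $\xi^+$ increases it by at least $\nu^{-6}$. ■

### 6.2 The Reduction for Four or More States

Take one sequence for each edge of $\Gamma$, and one variable site for each vertex. At the site of $v$, the three incident edges, called the *triple* of $v$, have the states $1,2,3$. All other sequences have state 0. Let $m=1$ and $k=\nu^{20}$. Each variable site has four states and score 3 on every tree. Thus *every tree is a perfect phylogeny*.

For a tree $T$, let $I(T)$ be the set of vertices whose triples are clades. The triples of adjacent vertices share exactly one leaf, so they cannot both be clades. Hence $I(T)$ is independent. Put $c_4=3\nu\ln u+\frac32\nu\ln(4\mathrm e^{-2})$.

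**Lemma 6.2** *There is a constant $B>1.08$ with the following properties. A good model on $T$ has $\ell\le c_4+|I(T)|\ln B+o(1)$. Some model has $\ell\ge c_4+\alpha(\Gamma)\ln B-o(1)$.*

**Proof.** Consider a site with triple $\{a,b,c\}$. A labelling with three changes cuts the tree into four components, one for each state. So each edge on which it changes has a clade inside the triple. Index the variables by these clades. On a binary tree there are three cases:

- If the only such clades are single leaves, then $Z_3=\xi_a\xi_b\xi_c$.
- If $ab$ is a cherry and the triple is not a clade, then $Z_3=\bigl(\xi_a\xi_b+\xi_{ab}(\xi_a+\xi_b)\bigr)\xi_c$.
- If the triple is a clade, with cherry $ab$, then $Z_3$ equals

$$W=\bigl(\xi_a\xi_b+\xi_{ab}(\xi_a+\xi_b)\bigr)(\xi_c+\xi_{abc})+(\xi_a+\xi_b)\,\xi_c\,\xi_{abc}.$$

Partition the leaves into groups: the triples of $I(T)$, the cherries contained in other triples, and the remaining single leaves. Each leaf lies in two triples, and each pair of leaves in at most one. Therefore $\mathrm e^{-|\xi|}\prod Z_3$, taken over the variable sites, is at most a product of one factor per group. Different factors have disjoint variables. Equality holds if all unused variables are zero.

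A single leaf has the factor $\xi_a^2\mathrm e^{-\xi_a}$. Its maximum is $4\mathrm e^{-2}$, at $\xi_a=2$.

For a cherry, put $\sigma=\xi_a+\xi_b$ and $y=\xi_{ab}$. Its factor is

$$(\xi_a\xi_b+y\sigma)\,\xi_a\xi_b\,\mathrm e^{-\sigma-y}\le\frac{\sigma^3(\sigma+4y)}{16}\mathrm e^{-\sigma-y}\le\frac{(\sigma+y)^4}{16}\mathrm e^{-\sigma-y}\le(4\mathrm e^{-2})^2 .$$

So a cherry gains nothing over two single leaves.

For a triple, the factor is $W\xi_a\xi_b\xi_c\,\mathrm e^{-\tau}$, where $\tau$ is the sum of the five variables. By homogeneity, its maximum is attained with $\tau=6$. Write this maximum as $B(4\mathrm e^{-2})^3$. The point $\xi_a=\xi_b=\xi_c=15/8$, $\xi_{ab}=0$, $\xi_{abc}=3/8$ shows that

$$B\ \ge\ 3(15/8)^5/64\ >\ 1.08 .$$

The upper bound follows by applying these estimates to $\xi^+$ and using Lemma 6.1.

For the lower bound, take a maximum independent set. Attach its triples to a central vertex as clades, with the maximizing weights. Attach every other leaf to that vertex with $\xi=2$. Lemma 6.1 gives the claimed value. ■

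### 6.3 The Reduction for Three States

Take one sequence for each edge $a$ of $\Gamma$, and one for each incident pair $(v,a)$, called a *port* of $v$. There are two kinds of variable sites, with all unspecified entries equal to 0.

- For each port $(v,a)$, take $m$ copies of the site with state 1 at the port and state 2 at $a$.
- For each vertex $v$, take one site $\chi_v$ with state 1 at its three ports.

Any tree in which the ports of each vertex form a clade is a perfect phylogeny.

Let $b=c\lceil\log_2\nu\rceil$, where the integer constant $c\ge20$ is chosen below. Put $m=4b$ and $k=2^bm$. With $\beta=\frac14\ln2$, we have $\ln u=-\beta m-\ln\lambda$. Define $\gamma$ by

$$\mathrm e^\gamma=\max_{0\le y\le3/2}\tfrac34\,y(2-y)(3-2y)=1.137\ldots$$

The maximum is attained at $y=(7-\sqrt{13})/6$. Since $\gamma=0.128\ldots$ and $\beta=0.173\ldots$, we have $\gamma<\beta$ and $\kappa:=3\gamma-2\beta>0$.

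In a binary tree $T$, call the port $(v,a)$ *paired* if it forms a cherry with $a$. Let $I(T)$ now be the set of vertices with three paired ports. It is independent, because each leaf lies in at most one cherry. Put $c_3=(6m+1)\nu\ln u+\frac32m\nu\ln(4\mathrm e^{-4})$.

**Lemma 6.3** *A good model on $T$ has $\ell\le c_3+\kappa m|I(T)|+10\nu\ln\nu$. Some model has $\ell\ge c_3+\kappa m\,\alpha(\Gamma)-10\nu\ln\nu$.*

**Proof.** For the site of a port $i=(v,a)$, we have $Z_2=\xi_i\xi_a$ if $i$ is unpaired, and $Z_2=\xi_i\xi_a+\xi_{ia}(\xi_i+\xi_a)$ if it is paired.

For an edge $a$ with ports $i,i'$, multiply their two polynomials and $\mathrm e^{-\tau}$, where $\tau$ is the sum of the variables involved. The factors of different edges of $\Gamma$ have disjoint variables. If neither port is paired, the maximum of the factor is $4\mathrm e^{-4}$.

If $i$ is paired, the maximum has $\xi_{i'}=1$ and, by homogeneity, $\xi_i+\xi_{ia}+\xi_a=3$. For a fixed sum $\xi_i+\xi_{ia}=2y$, it is best to take both equal to $y$. The factor is then $3y(2-y)(3-2y)\mathrm e^{-4}$, so its maximum is $4\mathrm e^{-4}\mathrm e^\gamma$.

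Suppose that $v$ has $j_v$ paired ports. Each of these cherries gives a path between states 0 and 1 of $\chi_v$. If $j_v<3$, another such path joins an unpaired port of $v$ to a port of another vertex. These paths are edge-disjoint, so $pars(\chi_v,T)\ge1+\min(j_v,2)$. By Lemma 6.1(b),

$$\ln Z(\chi_v)\le\ln u-\beta m\min(j_v,2)+9\ln\nu+O(1).$$

Parts (a) and (c) of that lemma now give

$$\ell\ \le\ c_3+m\sum_v\bigl(\gamma j_v-\beta\min(j_v,2)\bigr)+10\nu\ln\nu .$$

The summand is $\kappa$ if $j_v=3$, and at most zero otherwise. This proves the upper bound.

For the lower bound, let $I$ be a maximum independent set. Pair all ports of vertices in $I$. For $v\notin I$, join its three ports to a common vertex, on a stem with $\xi=1/m$. Attach the cherries, the stems and the remaining leaves to a central vertex. Use the maximizing weights found above.

For $v\in I$, changes on the three pendant edges give $\ln Z(\chi_v)\ge\ln u-2\beta m-O(1)$. For $v\notin I$, a change on the stem gives $\ln Z(\chi_v)\ge\ln u-\ln m$. The stems add at most $\nu$ to $m|\xi|$. By Lemma 6.1, $\ell\ge c_3+\kappa m|I|-O(\nu\ln m)$, and $\ln m=o(\ln\nu)$. ■

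### 6.4 Validity of the Reductions

**Theorem 6.4** *Fix $r\ge3$. In the symmetric $r$-state model, it is NP-hard to find an ML tree, and NP-hard to decide whether $\ln L^*$ exceeds a given rational number. Both statements hold for alignments that have a unique perfect phylogeny, which is supplied with the input. For $r\ge4$, both also hold for alignments on which every tree is a perfect phylogeny.*

**Proof.** Both constructions have polynomial size. We may refine any ML tree to a binary ML tree.

For $r\ge4$, Lemma 6.2 shows that a tree carrying a model with likelihood $(1-o(1))L^*$ has $|I(T)|=\alpha(\Gamma)$. It also shows that $\max\ell=c_4+\alpha(\Gamma)\ln B+o(1)$. The constant $B$ is the maximum of a fixed polynomial on a simplex, so grid search computes it within $\nu^{-2}$ in polynomial time.

For $r=3$, choose $c$ so large that $20\nu\ln\nu\le\frac12\kappa m\delta_0\nu$. By Lemma 6.3, a tree carrying a model with likelihood $(1-o(1))L^*$ has $|I(T)|>\alpha(\Gamma)-\delta_0\nu$. Also, $\max\ell$ determines $\alpha(\Gamma)$ within $\delta_0\nu/4$.

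In both cases, then, an ML tree solves the gap problem. Moreover, one can compute a rational threshold for $\ln L^*$ that separates its two cases, with margin $\Omega(1)$.

It remains to make the perfect phylogeny unique. Let $T_0$ be a binary perfect phylogeny of the constructed alignment $S$. Form $S'$ by repeating $S$ exactly $R=n^3$ times, and appending one two-state site for each internal split of $T_0$. Then $T_0$ is the only perfect phylogeny of $S'$.

Every model has $L_{S'}\le(L_S)^R$. Conversely, take an ML model for $S$ and raise all its weights to at least $1/(Rk)$. This costs $O(n)$ in log likelihood on the repeated sites. Each appended site then has probability at least $(Rk)^{-O(n)}$. Since $k=n^{O(1)}$,

$$\ln L^*_{S'}=R\ln L^*_S-O(n^2\ln n)=R\,(\ln L^*_S-o(1)).$$

So the threshold, multiplied by $R$, still separates the two cases. Also, every ML model for $S'$ has likelihood $(1-o(1))L^*_S$ on $S$, so its tree still solves the gap problem. ■

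The instances of Sections 6.2 and 6.3 have no homoplasy and satisfy $s\le\sqrt k$. Hence, for $r\ge3$, the surplus in Theorem 5.6 cannot be replaced by the amount of homoplasy, unless P = NP.

## 7 Concluding Remarks and Further Research

Under the symmetric models, the complexity of finding an ML tree for homoplasy-free data is determined by the number of states. With two states, the perfect phylogeny is optimal, even against ferromagnets on arbitrary graphs. With three or more states the problem is NP-hard. For DNA, this hardness can come entirely from sites that parsimony ignores.

Several questions remain. We do not know whether Corollary 5.3 holds for $r\ge3$ without constant sites, in the weaker form that $T$ is one of the ML trees. The exponent in Theorem 5.6(2) is large, and it is open whether a running time of the form $F(h,\varepsilon)(nk)^{O(1)}$ is possible. Our positive results also assume symmetric substitutions and a common rate across sites.

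Finally, suppose that one split is compatible with every site of a binary alignment, while the sites may conflict with each other. Must some ML tree contain that split? A positive answer would extend Corollary 4.6 to a rule for restricting the ML search on arbitrary data.
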